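# Limits of Precomputation for Back-Pressure Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a static network, back-pressure power control (BPPC) solves the same weighted sum-rate problem in every slot, and only the backlogs change. Matskani, Sidiropoulos, and Tassiulas showed that the problem is NP-hard and proposed reusing stored solutions. We determine how much such reuse can guarantee for general channel gains. On $N$ nodes, activating the best single link is an $N$-approximation. For every $\varepsilon>0$, we construct fixed networks with directional $0/1$ gains on which precomputation cannot improve this to $N^{1-\varepsilon}$. For selection from a table of up to $2^{N^\gamma}$ power vectors, with $\gamma=\gamma(\varepsilon)>0$, the bound is unconditional. Under the nonuniform exponential time hypothesis, it holds for every polynomial-size circuit tailored to the network, even with a single flow. Under the same hypothesis, with multiple flows, no polynomial-size controller guarantees polynomial backlogs at an $N^{-1+\varepsilon}$ fraction of capacity. For conflict graphs, by contrast, preprocessing is known to reduce the ratio to the square root of the number of links.**

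***Index Terms*—Back-pressure routing, hardness of approximation, induced matchings, power control, preprocessing.**

## I. Introduction

Back-pressure policies attain maximum stable throughput by maximizing, in each slot, a sum of link rates weighted by differential backlogs [2]. Matskani *et al.* [1] studied this step when the rates are set by power control. Building on [3], they proved it NP-hard. They also observed that good power allocations tend to recur, and designed adaptive algorithms that pick the best stored allocation and then refine it.

Their hardness proof does not limit this strategy. It builds a new network for each instance, whereas a deployed controller works with one network and may study it for a long time. The distinction can matter a great deal. Independent set on $L$ vertices is hard to approximate within $L^{1-\varepsilon}$ [4]. Yet if the graph is preprocessed and only the weights vary, ratio $O(\sqrt L)$ is attainable [7], [8].

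Here we show that, for general gains, BPPC enjoys no such improvement in terms of the number of nodes. Under a standard complexity hypothesis, unlimited preprocessing followed by polynomial online computation cannot beat the one-link guarantee by any fixed power of $N$. The proof also gives a separation in graph terms. With preprocessing, the approximation exponent of bipartite induced matching remains 1, although that of independent set falls to at most $1/2$.

The obstacle is a feature of BPPC stressed in [1]: links that share a node also share channel gains. The reduction in [1] avoids this coupling by placing a conflict graph on $L=N/2$ disjoint pairs. By the square-root bound, that route cannot pass exponent $1/2$ on a fixed network. We need nearly $N^2$ useful links on $N$ nodes, and must select among them using only the $N$ queue lengths.

## II. System Model

We use the model of [1] without spreading gain. Every ordered pair $(i,j)$ of distinct nodes is a link, with gain $g_{ij}\ge0$ and power $p_{ij}\ge0$. Node $i$ has budget $P_i$ and noise power $V_i$. Logarithms are to base two. The link rates are

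$$c_{ij}(\mathbf p)=\log\Big(1+\frac{g_{ij}p_{ij}}{V_j+I_j-g_{ij}p_{ij}}\Big),\qquad I_j=\sum_{i\ne j} g_{ij}\sum_k p_{ik}. \tag{1}$$

For a single flow with backlogs $W_i$, equal to zero at the destination, the problem is

$$\mathsf{BPPC}:\quad \max_{\mathbf p}\ F_W(\mathbf p):=\sum_{i,j}(W_i-W_j)^+c_{ij}(\mathbf p)\quad\text{subject to}\quad\sum_jp_{ij}\le P_i. \tag{2}$$

Write $\mathrm{OPT}(W)$ for its value.

Suppose node $i$ puts a fraction $\xi_{ij}$ of its transmitted power on $(i,j)$, and let $s=g_{ij}P_i/V_j$. Counting only the interference from $i$ itself, and using convexity in $\xi_{ij}$, we get

$$c_{ij}\le\log\frac{1+s}{1+(1-\xi_{ij})s}\le\xi_{ij}\log(1+s). \tag{3}$$

Thus no transmitter contributes more to (2) than the best single link at full power. That link therefore earns at least $\mathrm{OPT}(W)/N$.

Our examples are *layered networks*. Given a bipartite graph $H$ with sides $X,Y$, add a source and a destination. Set the gain to 1 from the source to each $x\in X$, from $x$ to $y$ for each edge of $H$, and from each $y\in Y$ to the destination. All other gains are zero, and $P_i=V_i=1$. By (3), each node sends at total rate at most 1.

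For $S\subseteq X$ and $R\subseteq Y$, let $W^{S,R}$ equal 1 on $S\cup(Y\setminus R)$ and 0 elsewhere. The links with positive gain and positive weight are then the edges of the induced subgraph $H[S,R]$ and some links into the destination. A matching is *induced* if its endpoints span no other edges. Let $\operatorname{im}(S,R)$ be the largest size of an induced matching in $H[S,R]$.

*Lemma 1:* Under any feasible powers, the total rate on $H[S,R]$ is at most $24\log(2N)\operatorname{im}(S,R)$, and the total rate into the destination is at most 3. Moreover,

$$\operatorname{im}(S,R)\le\mathrm{OPT}(W^{S,R})\le24\log(2N)\operatorname{im}(S,R)+3. \tag{4}$$

Proofs not given in the text are in the Appendix.

## III. Limits of Precomputation

The first result concerns the selection step of the adaptive algorithms in [1]. It allows the stored vectors to be chosen in the best possible way.

*Claim 1:* For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and arbitrarily large layered networks with the following property. For every table of at most $2^{N^\gamma}$ feasible power vectors, some $W\in\{0,1\}^N$ has $F_W(\mathbf p)<\mathrm{OPT}(W)/N^{1-\varepsilon}$ for every $\mathbf p$ in the table.

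To cover refinement as well, we allow an arbitrary Boolean circuit, chosen for the network, to map backlogs to powers. This includes every deterministic polynomial-time method that uses polynomially many precomputed bits, however costly they were to find.

We assume the *nonuniform exponential time hypothesis* (ETH): 3-SAT on $n$ variables has no circuits of size $2^{o(n)}$. By the sparsification lemma [12], one may equivalently let $n$ count clauses, as we do.

*Claim 2:* Assume nonuniform ETH. For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and a fixed sequence of layered networks for which no family of circuits of size $2^{O((\log N)^{1+\gamma})}$ finds, for every single-flow backlog $W\in\{0,1\}^N$, feasible powers with $F_W(\mathbf p)\ge\mathrm{OPT}(W)/N^{1-\varepsilon}$.

A controller might still hope to exploit its history, or to avoid difficult backlogs. Consider therefore multiple flows with constant deterministic arrivals and initially empty queues. A rate vector is *supportable* if time sharing among feasible power vectors can carry it. A *controller* is a circuit that maps the backlogs and its memory to powers, routing decisions, and new memory. It may depend on the network, but not on the arrival rates. Traffic is counted in multiples of $2^{-N}$, and the amounts served are computed by a fixed polynomial-time rule that never exceeds (1).

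*Claim 3:* Assume nonuniform ETH. On the networks of Claim 2, no polynomial-size controllers keep the total backlog below a fixed polynomial in $N$ for every arrival vector $\boldsymbol\lambda$ such that $N^{1-\varepsilon}\boldsymbol\lambda$ is supportable. This holds even if all flows are single-hop.

## IV. A Graph With Many Induced Matchings

From now on $h\ge16$ is a fixed integer, and implicit constants may depend on $h$. For a large integer $d$, choose a prime $B\in[d^h,2d^h]$ and put $\mu=B^{h^2}$.

*Lemma 2:* There is a bipartite graph $H_0$, with sides $X_0,Y_0$ of size $O(\mu^{1+2/h})$, that has an induced matching $M_a$ of size $\mu$ for each $a\in\mathbb F_B^d$. The matching is computable from $a$ in time polynomial in $d$, and

$$|M_a\cap M_{a'}|\le\mu^{2/h}\qquad(a\ne a'). \tag{5}$$

*Proof:* Regard $a$ as a polynomial of degree less than $d$, with values represented in $\{0,\dots,B-1\}$. Put $C=B^h$. If $0\le r<C$ has base-$B$ digits $r_1,\dots,r_h$, most significant first, let $\theta_a(r)$ be the integer with base-$2B$ digits

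$$r_1,\quad r_2+a(r_1),\quad\dots,\quad r_h+a(r_{h-1}).$$

Call $r_1,\dots,r_{h-1}$ the *leading digits*. Comparing the first differing digit shows that $\theta_a$ is strictly increasing. Define

$$\varphi_a(r)=\sum_{0\le i<r}(2\theta_a(i)+1),\qquad\psi_a(r)=2r\theta_a(r)-\varphi_a(r).$$

The summand exceeds $2\theta_a(r)$ when $i\ge r$ and is smaller when $i<r$. Hence

$$2r'\theta_a(r)\le\varphi_a(r')+\psi_a(r),\quad\text{with equality exactly when }r'=r. \tag{6}$$

Taking $r'=0$ shows that $\psi_a\ge0$. With $J=h2^{h+1}C^2$, let

$$X_0=\{0,\dots,C-1\}^h\times\{0,\dots,J\},\qquad Y_0=\{0,\dots,2^hC-1\}^h\times\{0,\dots,J\}.$$

Join $(u,\alpha)$ to $(v,\alpha')$ when $2\langle u,v\rangle=\alpha+\alpha'$. For each $u$, put in $M_a$ the edge from $(u,\sum_j\varphi_a(u_j))$ to $(\theta_a(u),\sum_j\psi_a(u_j))$, where $\theta_a$ acts coordinatewise. Summing (6) over coordinates shows that $M_a$ is an induced matching.

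If the edge indexed by $u$ also lies in $M_{a'}$, all leading digits of $u$ are roots of $a-a'$. There are at most $(d^{h-1}B)^h\le\mu^{2/h}$ such $u$. ∎

The layered network of $H_0$ proves Claim 1. It is easy for a general algorithm, since the backlogs used in that proof reveal the matching. For Claim 2, we use $H_0$ to let the backlogs specify an instance of a hard problem.

## V. A Fixed Hard Network

The construction uses the constants

$$\Delta=2^{32h^2+3},\quad \ell=2^{4\Delta^2},\quad q=18\ell^3,\quad c_0=16^{-\ell}/h^2,\quad\delta_0=c_0/(10\ell^2),$$

and a sufficiently small $\gamma=\gamma(h)\le1/100$. Throughout, $n$ is sufficiently large.

### A. Grouping the Constraints

We use the following theorem of Moshkovitz and Raz [11]. For every constant $\delta_0>0$, there are a finite alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to bipartite graphs with at most $n^{1+o(1)}$ edges, each carrying a relation on $\Sigma\times\Sigma$. If the formula is satisfiable, some labeling of the vertices satisfies all edges. Otherwise, every labeling satisfies at most a $\delta_0$ fraction.

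Replicate all edges equally until their number lies in $[n^{1+\gamma},2n^{1+\gamma}]$. Adding or deleting isolated vertices, split each side into $k=\lceil n^{1/4}\rceil$ *blocks* of size $\lceil2n^{3/4+\gamma}\rceil$. Split the edges between each pair of blocks into *groups* of exactly $\lceil n^{2\gamma}\rceil$ edges, discarding remainders. Keep $T=\lfloor n^{1-\gamma}/2\rfloor$ groups, sorted by block pair. They contain at least one fifth of the edges.

Group $t$ has a *description* $f_t\in\{0,1\}^d$, with $d=\Theta(n^{2\gamma}\log n)$, listing its relations and the positions of their endpoints within the two blocks. The *pattern* records the block pair of each group. There are at most $(T+1)^{k^2}$ patterns.

Apply Lemma 2 with this $d$, and set

$$Q=\mu^T,\qquad b=\lfloor(\log\mu)/h\rfloor.$$

We build one graph for each pattern and let $H_n$ be their disjoint union. Fix a pattern from here on.

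### B. Local Records

Take a Boolean circuit of fan-in two whose inputs are a labeling of a left block, a labeling of a right block, and a description $a\in\{0,1\}^d$. Labels are encoded so that every bit string represents a label. Give the circuit:

- a wire with constant value 1;
- an acceptance wire, equal to 1 exactly when $a$ describes a group that the two labelings satisfy completely;
- for each vertex $v$ of $H_0$, a wire named $v$, equal to 1 exactly when $M_a$ covers $v$;
- $2b+\lceil\log T\rceil+1$ additional *idle* inputs that feed no gate.

The number $m$ of wires, inputs included, is at most $n^{3/4+3\gamma+o(1)}+\mathrm{poly}(d)$. We choose $\gamma$ so that $m\le n^{0.8}$.

A vector in $\mathbb F_2^m$ is *valid* if it lists the wire values of an accepting computation. Every invalid vector fails a check on at most three wires. Let $\Omega$ consist of the tuples $\omega=(\omega_1,\dots,\omega_T)$ of valid vectors in which groups that share a block give it the same input bits. The descriptions in $\omega$ are unrestricted, so $\Omega$ depends only on the pattern.

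An *equation* is a pair $(t,z)$ with $z\in\mathbb F_2^m$. It is satisfied by $\omega$ if $\langle z,\omega_t\rangle=0$. Let $z_v$ have ones at wire $v$ and at the constant wire only, so that $(t,z_v)$ requires wire $v$ of $\omega_t$ to be 1. A set of at most $q+1$ equations is *small*. Two small sets *clash* if no $\omega\in\Omega$ satisfies both.

### C. The Graph

The sides are $X_0^T$ and $Y_0^T$. For a vertex $v=(v_1,\dots,v_T)$ and a $b\times T$ array $Z$ with entries in $\mathbb F_2^m$, define

$$\mathrm{Eq}(v,Z)=\{(t,z_{v_t}):t\le T\}\cup\{(t,Z_{it}):i\le b,\ t\le T\}.$$

Give each vertex $v$ an independent uniform array $Z(v)$. The arrays are fixed once and for all. Join $x$ to $y$ if at least one of the following holds.

1. *Product edge:* $x_ty_t$ is an edge of $H_0$ for every $t$.
2. *Clash edge:* a small subset of $\mathrm{Eq}(x,Z(x))$ clashes with a small subset of $\mathrm{Eq}(y,Z(y))$.

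A formula determines a pattern and descriptions $f=(f_1,\dots,f_T)$. In the graph of that pattern, let $M_f=\prod_tM_{f_t}$, and let $S,R$ be its sets of left and right endpoints. By Lemma 2, the product edges in $H_n[S,R]$ are exactly the $Q$ edges of $M_f$.

*Lemma 3:* The layered network of $H_n$ has $Q\le N\le Q^{1+3/h}$ nodes. The arrays can be fixed so that, for every formula with $n$ clauses, there is a set $E\subseteq M_f$ with $|E|\ge Q/4$ and the following properties.

1. If the formula is satisfiable, some distribution on induced matchings contained in $E$ includes each edge of $E$ with probability at least $Q^{-2/h}$.
2. If it is unsatisfiable, $\operatorname{im}(S,R)\le2Q^{8/h}$.

A circuit of size polynomial in $N$ computes $S,R,E$ from the formula.

Part 2 is the main step. From a large induced matching we extract short lists of records, one for the transmitter and one for the receiver in each group. The absence of clashes forces the two lists to share a valid record. Either endpoint alone says little about that record's description. Together, however, they identify an edge of $H_0$, and (5) then forces the true description $f_t$ in a constant fraction of the groups.

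## VI. Baselines

### A. Tightness

By (3), the exponents in Claims 1 and 2 are optimal, and a table of the $N(N-1)$ single-link allocations attains ratio $N$.

The exponent in Claim 3 is also optimal for single-hop traffic on layered networks, provided an isolated link is served at its rate of 1. Supportable rates sum to at most $N$. After they are divided by $N$, serving the longest queue keeps the total backlog $O(N^2)$.

### B. Prior Art

Chalermsook *et al.* [5] proved $N^{1-\varepsilon}$ hardness for bipartite induced matching. Shah *et al.* [6] proved hardness of low-delay scheduling in independent-set and SINR models. In both works the network is part of the input.

The closest work with a fixed structure is that of Feige and Jozeph on demand queries [7] and universal factor graphs [9], and of Austrin *et al.* [10] on optimal hardness for constraint satisfaction. Their hardness results use the weaker assumption $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. We know of no earlier bound beyond exponent $1/2$ for induced matching or BPPC with preprocessing.

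Lemma 2 follows the convexity approach to Ruzsa–Szemerédi graphs [13], [14], and its coordinate sums are related to the product argument of [15]. Those constructions provide polynomially many edge-disjoint matchings, which a table could store. We need a superpolynomial family, and so allow small overlaps.

Section V draws on consistency graphs [16], random subsampling [17], and linear tests with few free bits [18]. Its analysis adapts entropy-based conditioning [19], Bogolyubov's Fourier argument (see [20]), and the random-partition argument for set pairs in the spirit of [21].

## VII. Conclusion

For general gains, and under nonuniform ETH, no amount of offline work gives an efficient BPPC algorithm a better approximation exponent than activating one link. For pure table selection, no hypothesis is needed. Guarantees for adaptive methods such as those of [1] must therefore use additional structure in the channels or the traffic.

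The proofs also apply to symmetric gains when only the forward links may be used. The extra interference only lowers rates, and it vanishes when only nodes of $X$ transmit. They do not cover geometric path loss, or reciprocal networks in which every link may be reversed. Whether $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ suffices to rule out polynomial-size circuits in Claim 2 is left open.

## Appendix

*Proof (Lemma 1):* A unit-gain link into $y$ has power $p\le\min(1,I_y)$. Its SINR is therefore at most $2p/(1+I_y)$, and its rate at most $3p/(1+I_y)$. This proves the bound at the destination.

Fix $j$, and consider the edges of $H[S,R]$ whose receivers satisfy $2^j\le1+I_y<2^{j+1}$. Select each independently with probability $p_{xy}/2^{j+2}$. Retain a selected edge $xy$ if no other selected edge has its transmitter adjacent to $y$. It is discarded with conditional probability at most $I_y/2^{j+2}<1/2$.

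The retained edges form an induced matching, so $\sum p_{xy}/2^{j+3}\le\operatorname{im}(S,R)$. This class thus has total rate at most $24\operatorname{im}(S,R)$, and there are at most $\log(2N)$ classes. For the lower bound in (4), activate an induced matching at unit power. ∎

*Proof (Claim 1):* Use the layered network of $H_0$. Let $W^a$ be the backlog associated with the endpoints of $M_a$, so that $\mathrm{OPT}(W^a)\ge\mu$.

Fix feasible powers $\mathbf p$. Let $w(u,v)$ be the total rate on edges from vertices $(u,\cdot)$ to vertices $(v,\cdot)$. Then $\sum_vw(u,v)\le J+1$, and

$$F_{W^a}(\mathbf p)\le3+U(a),\qquad U(a):=\sum_uw(u,\theta_a(u)).$$

Choose $a$ uniformly and put $\tau=\lfloor d/h^2\rfloor$. Each term in the expansion of $U^\tau$ involves at most $d$ values of $a$. These values are independent and uniform.

Condition on the values used by the first $\tau-1$ factors. If $u$ has $j(u)$ distinct leading digits at which $a$ has not been exposed, then $\theta_a(u)$ is uniform on $B^{j(u)}$ possibilities. The last factor, summed over $u$, therefore has conditional mean at most

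$$(J+1)\sum_uB^{-j(u)}\le(J+1)B^h(d+1)^{h^2}=:R_0=O(\mu^{4/h}).$$

To see the inequality, choose the leading digits in order. Each has at most $d$ previously seen values, of weight 1, and at most $B$ new values, of weight $1/B$. The remaining digits contribute $B^h$.

Repeating this for the other factors gives $\mathbb E\,U^\tau\le R_0^\tau$, so $\Pr(U>2R_0)\le2^{-\tau}$. For any table with fewer than $2^\tau$ entries, some $a$ therefore makes every entry worth at most $2R_0+3$. Finally, $N=\Theta(\mu^{1+2/h})$ and $\tau=N^{\Omega(1)}$. Taking $h$ large proves the claim. ∎

*Dense Sets of Arrays:* The next three lemmas prepare the proof of Lemma 3. Note that $b\to\infty$ as $n\to\infty$, and that $1/Q\ge2^{-2hbT}$.

*Lemma 4:* Let $\mathcal A$ be a set of arrays of density at least $1/Q$, closed under row permutations. One can declare all but at most $T/(2h)$ columns *good*, and give each good column $t$ a distribution $\nu_t$ on $\mathbb F_2^m$ with point masses at most $\Delta2^{-m}$, so that the following holds.

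For any good $t_1,\dots,t_q$, repetitions allowed, draw $z_i\sim\nu_{t_i}$ independently. With probability $1-O(1/b)$, some array in $\mathcal A$ contains $z_i$ in column $t_i$ for every $i$.

*Proof:* Let $Z$ be uniform on $\mathcal A$. Its rows $Z_1,\dots,Z_b$ are exchangeable. Writing $\mathsf H$ for entropy and $\mathsf I$ for mutual information, put

$$D_j=\sum_t\big(m-\mathsf H(Z_{j+1,t}\mid Z_1,\dots,Z_j)\big),\qquad0\le j<b.$$

These numbers are nonnegative and nondecreasing. The chain rule and subadditivity give $\sum_jD_j\le2hbT$, so $D_j\le4hT$ for $j\le b/2$. Set $w=\lfloor b/(2q)\rfloor$. Some $j\in\{0,q,\dots,(w-1)q\}$ then has $D_{j+q}-D_j\le4hT/w$.

Condition on a value of the first $j$ rows. Under this conditioning, let $\pi_t$ be the law of $Z_{j+1,t}$, and put

$$\kappa_t=m-\mathsf H(\pi_t),\qquad\iota_t=\mathsf I(Z_{j+q+1,t};Z_{j+1},\dots,Z_{j+q}).$$

The means of $\sum_t\kappa_t$ and $\sum_t\iota_t$ over the conditioning are $D_j$ and $D_{j+q}-D_j$. We can thus fix it so that $\sum_t(\kappa_t+w\iota_t)\le8hT$. Call $t$ good if $\kappa_t+w\iota_t\le16h^2$. At most $T/(2h)$ columns fail this test.

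By the chain rule and exchangeability, the relative entropy of the law of $(Z_{j+i,t_i})_{i\le q}$ from $\prod_i\pi_{t_i}$ is at most $\sum_i\iota_{t_i}=O(1/b)$. If the product law puts mass $\eta$ outside the support of the joint law, this relative entropy is at least $-\log(1-\eta)\ge\eta$. Hence $\eta=O(1/b)$.

Since $x\log x\ge-1$, the points where $2^m\pi_t>\Delta/2$ have $\pi_t$-mass at most $(\kappa_t+1)/(32h^2+2)\le1/2$. Let $\nu_t$ be $\pi_t$ conditioned on the other points. Then $\nu_t\le\Delta2^{-m}$ and $\nu_t\le2\pi_t$, so the failure probability is at most $2^q\eta$. ∎

*Extracting Lists:* Fix $f$, and two families $\mathcal P,\mathcal P'$ of small sets that are *compatible*, meaning that no member of $\mathcal P$ clashes with a member of $\mathcal P'$.

For $e=xy\in M_f$, let $\mathcal A_e$ be the set of arrays $Z$ such that every small subset of $\mathrm{Eq}(x,Z)$ belongs to $\mathcal P$. Define $\mathcal A'_e$ likewise from $y$ and $\mathcal P'$. Call $e$ *heavy* if both sets have density at least $1/Q$. This notion does not depend on the sampled arrays $Z(v)$.

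For heavy $e$, apply Lemma 4 to both sets. Call $t$ *good for $e$* if it is good for both, which excludes at most $T/h$ groups. Denote the two distributions by $\nu_{e,t}$ and $\nu'_{e,t}$.

Write $\hat\nu(\sigma)=\mathbb E_{z\sim\nu}(-1)^{\langle\sigma,z\rangle}$. For each of these distributions, Parseval's identity gives $\sum_\sigma\hat\nu(\sigma)^2\le\Delta$. Define

$$A_{e,t}=\operatorname{span}\{\sigma:\hat\nu_{e,t}(\sigma)^2\ge1/(4\Delta)\},$$

and define $A'_{e,t}$ from $\nu'_{e,t}$ in the same way. Each space has at most $4\Delta^2$ generators, and hence at most $\ell$ elements.

*Lemma 5:* Let $e=xy$ and $e'=x'y'$ be heavy. Let $t_0,t_1,t_2$ be groups good for both, not necessarily distinct, where $t_1$ has the same left block as $t_0$ and $t_2$ has the same right block. Then some valid $\sigma\in A_{e,t_0}\cap A'_{e',t_0}$ has wires $x_{t_0}$ and $y'_{t_0}$ equal to 1, agrees on its left block with a member of $A_{e,t_1}$, and agrees on its right block with a member of $A_{e,t_2}$.

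*Proof:* Put $L_i=A_{e,t_i}\cap A'_{e',t_i}$ and suppose the conclusion fails. Every triple $(\sigma_0,\sigma_1,\sigma_2)\in L_0\times L_1\times L_2$ then fails one of these checks: validity of $\sigma_0$, its two specified wires, or its block agreements with $\sigma_1$ and $\sigma_2$. Each failure is visible at three wire positions or fewer. Let $U$ collect such positions over all triples, so that $|U|\le3\ell^3$.

For each $i$, choose $3\ell^3$ *targets* spanning the space of vectors supported on $U$ and orthogonal to $L_i$. Pad with zeros if necessary. For such a target $z$, write $\nu=\nu_{e,t_i}$ and $\nu'=\nu'_{e',t_i}$. Fourier inversion gives

$$2^m(\nu*\nu*\nu'*\nu')(z)=\sum_\sigma\hat\nu(\sigma)^2\hat\nu'(\sigma)^2(-1)^{\langle\sigma,z\rangle}\ge\tfrac12. \tag{7}$$

Indeed, the terms in $L_i$ are nonnegative, and $\sigma=0$ contributes 1. The terms outside $A_{e,t_i}$ have total magnitude at most $1/4$, as do those outside $A'_{e',t_i}$.

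Independently for each target, draw $(u_1,u_2,v_1,v_2)$ from $\nu\times\nu\times\nu'\times\nu'$, conditioned on having sum $z$. By (7) and $\nu'*\nu'\le\Delta2^{-m}$, the law of $(u_1,u_2)$ is at most $2\Delta$ times $\nu\times\nu$. The corresponding bound holds for $(v_1,v_2)$.

There are $q$ vectors $u$ and $q$ vectors $v$ in all. By Lemma 4, with probability $1-(2\Delta)^{q/2}O(1/b)>0$, the former occur in their columns in one array of $\mathcal A_e$, and the latter in one array of $\mathcal A'_{e'}$. Fix such an outcome.

The equations given by the $u$'s, together with $(t_0,z_{x_{t_0}})$, form a member of $\mathcal P$. Those given by the $v$'s, together with $(t_0,z_{y'_{t_0}})$, form a member of $\mathcal P'$. By compatibility, some $\omega\in\Omega$ satisfies both sets.

Consequently $\omega_{t_i}$ is orthogonal to all its targets, so it agrees on $U$ with some $\sigma_i\in L_i$. The triple $(\omega_{t_0},\omega_{t_1},\omega_{t_2})$ passes every check, whereas $(\sigma_0,\sigma_1,\sigma_2)$ fails one within $U$. This is a contradiction. ∎

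*Lemma 6:* If the pattern and $f$ come from an unsatisfiable formula, every compatible pair $\mathcal P,\mathcal P'$ has fewer than $Q^{8/h}$ heavy edges.

*Proof:* Suppose otherwise. Let $e=xy$ be a uniform heavy edge, with coordinates $e_t\in M_{f_t}$. Then $\sum_t\mathsf H(e_t)\ge(8/h)T\log\mu$.

Call a value of $e_t$ *rare* if its probability is at most $\mu^{-4/h}$. At most $\mu^{4/h}$ values are not rare, so

$$\mathsf H(e_t)\le1+(4/h)\log\mu+\Pr(e_t\text{ is rare})\log\mu.$$

Call $t$ *usable for $e$* if it is good for $e$ and $e_t$ is rare. Let $\rho_t$ be the probability of this event. The average of $\rho_t$ over $t$ is at least $4/h-1/h-o(1)\ge2/h$.

For usable $t$, let $G_{e,t}$ be the set of descriptions $a$ that occur in members of $A_{e,t}$ and for which $M_a$ covers $x_t$. Define $G'_{e,t}$ from $A'_{e,t}$ and $y_t$. Let both sets be empty if $t$ is not usable. Each has size at most $\ell$.

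If $a\in G_{e,t}\cap G'_{e,t}$, then $M_a$ covers both ends of $e_t$. Since $M_a$ is induced, $e_t\in M_a$. By (5) and rarity, every fixed $a\ne f_t$ satisfies

$$\Pr(a\in G_{e,t}\cap G'_{e,t})\le\mu^{2/h}\mu^{-4/h}=\mu^{-2/h}. \tag{8}$$

Let $e'$ be an independent copy of $e$. Say that $t$ *succeeds* if it is usable for both edges and

$$G_{e,t}\cap G'_{e',t}\subseteq\{f_t\}.$$

To bound the probability of success, fix $t$ and color all descriptions red or blue at random. Call $e$ *separated* if $t$ is usable for it, $G_{e,t}\setminus G'_{e,t}$ is all red, and $G'_{e,t}\setminus G_{e,t}$ is all blue. By averaging, we can fix a coloring under which $e$ is separated with probability at least $\rho_t4^{-\ell}$.

Suppose both edges are separated and $a\in G_{e,t}\cap G'_{e',t}$. If $a$ is blue, it lies in $G_{e,t}\cap G'_{e,t}$. If it is red, it lies in $G_{e',t}\cap G'_{e',t}$. Conditioning on $e'$ and applying (8) to the members of $G'_{e',t}$ shows that the first case occurs for some $a\ne f_t$ with probability at most $\ell\mu^{-2/h}$. The second case is symmetric. Therefore

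$$\Pr(t\text{ succeeds})\ge\rho_t^216^{-\ell}-2\ell\mu^{-2/h}.$$

By convexity, the average over $t$ is at least $c_0$. Fix $e,e'$ with at least $c_0T$ successful groups.

For each block that occurs in a successful group, choose one such group $t^*$. The members of $A_{e,t^*}$ give a list of at most $\ell$ labelings of that block. Apply Lemma 5 to a successful group $t$ and the groups chosen for its two blocks. The resulting valid record has its description in $G_{e,t}\cap G'_{e',t}$, so that description is $f_t$. Hence some pair of labelings from the two lists satisfies all of group $t$.

Now label each block independently and uniformly from its list, and label blocks without a list arbitrarily. Each successful group is satisfied with probability at least $\ell^{-2}$. The expected fraction of satisfied edges is at least $c_0/(5\ell^2)>\delta_0$, contradicting the soundness guarantee of [11]. ∎

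*Proof (Lemma 3):* There are $Q^{o(1)}$ patterns, each contributing at least $Q$ and at most $Q^{1+2/h+o(1)}$ vertices. This gives the bounds on $N$. We fix the arrays separately for each pattern.

Put $xy\in M_f$ in $E$ if, for every $t$, the $2b$ entries in column $t$ of $Z(x)$ and $Z(y)$ are linearly independent on the idle inputs. A column fails with probability at most $1/(2T)$. Thus the edges enter $E$ independently, each with probability at least $1/2$. By Hoeffding's inequality, $|E|\ge Q/4$ for all $f$ simultaneously, except with probability $2^{dT}e^{-Q/8}=o(1)$.

The number of small sets is $\Lambda\le(T2^m+1)^{q+1}=Q^{o(1)}$. Fix $f,\mathcal P,\mathcal P'$, and say that $e=xy\in M_f$ *passes* if $Z(x)\in\mathcal A_e$ and $Z(y)\in\mathcal A'_e$. These events are independent, and over the edges that are not heavy their probabilities sum to at most 1. The probability that at least $u_0$ such edges pass is therefore at most $1/u_0!\le2^{1-u_0}$.

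Take $u_0=2\Lambda+dT+3$. A union bound over the at most $2^{2\Lambda+dT}$ choices of $f,\mathcal P,\mathcal P'$ gives failure probability at most $1/4$. Fix arrays for which neither this failure nor the preceding one occurs.

For part 1, form $\omega\in\Omega$ from a satisfying labeling, the descriptions $f$, and independent uniform idle inputs. Keep each edge of $E$ for which $\omega$ satisfies all equations at both endpoints. Each edge is kept with probability $4^{-bT}\ge Q^{-2/h}$. There are no clash edges among the kept endpoints, and no additional product edges. The kept edges therefore form an induced matching.

For part 2, take any induced matching in $H_n[S,R]$. Assign to each of its clash edges a pair of small sets witnessing the clash. Two edges cannot have the same pair, since the transmitter of one would then be adjacent to the receiver of the other. So there are at most $\Lambda^2$ clash edges.

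The remaining edges lie in $M_f$. Let $\mathcal P$ consist of all small subsets of $\mathrm{Eq}(x,Z(x))$, as $x$ ranges over their left endpoints. Define $\mathcal P'$ likewise on the right. The families are compatible, because the matching is induced and none of these edges is a clash edge. All the remaining edges pass. By Lemma 6, the matching has size at most

$$\Lambda^2+u_0+Q^{8/h}\le2Q^{8/h}.$$

Finally, the pattern and $f$ are computable in time polynomial in $n$. The sets $S,R$ follow from Lemma 2, and $E$ follows from a hardwired table of the pairs $xy$ that meet the independence condition. ∎

*Proof (Claim 2):* Choose $h$ so that $(1-\varepsilon)(1+3/h)\le1-12/h$. Then $N^{1-\varepsilon}\le Q^{1-12/h}$.

Given a formula, run the supposed circuit on $W^{S,R}$. If the formula is satisfiable, Lemmas 1 and 3 give $\mathrm{OPT}\ge Q^{1-2/h}/4$, so the output earns at least $Q^{10/h}/4$. If it is unsatisfiable, every output earns at most

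$$48\log(2N)Q^{8/h}+3\le Q^{9/h}. \tag{9}$$

Evaluating the objective to additive error 1 distinguishes the two cases. Since $\log N=O(n^{1-\gamma}\log n)$, we have $(\log N)^{1+\gamma}=o(n)$. We obtain circuits of size $2^{o(n)}$ for 3-SAT, contrary to the hypothesis. ∎

*Proof (Claim 3):* Keep the same $h$. For each $xy\in E$, inject a flow from $x$ to $y$ at rate $\lambda$, the largest power of two not exceeding $Q^{-1+10/h}$.

If the formula is satisfiable, part 1 of Lemma 3 supports rate $Q^{-2/h}\ge N^{1-\varepsilon}\lambda$ on every flow. The controller must then keep the backlog below its polynomial bound.

If it is unsatisfiable, at least $Q^{10/h}/8$ units arrive per slot. Each flow can be delivered only over its direct link, so Lemma 1 and (9) limit deliveries to $Q^{9/h}$ per slot. The backlog grows by at least 1 in every slot.

Simulating the controller for polynomially many slots therefore decides satisfiability with a circuit of size $N^{O(1)}=2^{o(n)}$, again contrary to the hypothesis. ∎

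## References

[1] E. Matskani, N. D. Sidiropoulos, and L. Tassiulas, "Convex approximation algorithms for back-pressure power control," *IEEE Trans. Signal Process.*, vol. 60, no. 4, 2012.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

[3] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[4] J. Håstad, "Clique is hard to approximate within $n^{1-\varepsilon}$," *Acta Math.*, vol. 182, 1999.

[5] P. Chalermsook, B. Laekhanukit, and D. Nanongkai, "Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more," in *Proc. SODA*, 2013.

[6] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inf. Theory*, vol. 57, no. 12, 2011.

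[7] U. Feige and S. Jozeph, "Demand queries with preprocessing," in *Proc. ICALP*, 2014.

[8] A. Bazzi, S. Fiorini, S. Pokutta, and O. Svensson, "No small linear program approximates vertex cover within a factor $2-\varepsilon$," arXiv:1503.00753.

[9] U. Feige and S. Jozeph, "Universal factor graphs," in *Proc. ICALP*, 2012.

[10] P. Austrin, J. Brown-Cohen, and J. Håstad, "Optimal inapproximability with universal factor graphs," *ACM Trans. Algorithms*, vol. 21, no. 3, 2025.

[11] D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *J. ACM*, vol. 57, no. 5, 2010.

[12] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[13] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

[14] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," in *Proc. STOC*, 2012.

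[15] K. Pratt, "A note on ordered Ruzsa–Szemerédi graphs," arXiv:2502.02455.

[16] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, no. 2, 1996.

[17] P. Berman and G. Schnitger, "On the complexity of approximating the independent set problem," *Inf. Comput.*, vol. 96, 1992.

[18] A. Samorodnitsky and L. Trevisan, "A PCP characterization of NP with optimal amortized query complexity," in *Proc. STOC*, 2000.

[19] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[20] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 2006.

[21] B. Bollobás, "On generalized graphs," *Acta Math. Acad. Sci. Hungar.*, vol. 16, 1965.
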